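# A short proof of the safe rules for the identification of zeros in the solutions of the SLOPE problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the safe screening theorem of Elvira and Herzet for "Sorted L-One Penalized Estimation" (SLOPE). If a coefficient passing their test were nonzero, then moving it towards zero, together with some other nonzero coefficients, would decrease the cost. This one perturbation proves all $n!$ tests, with no subdifferential calculus and no separate treatment of ties. We also show that one explicit test dominates the others, so that the whole family can be applied to all $n$ variables in $\mathcal O(n\log n)$ operations.

## 1. Introduction

Sparse regression seeks to explain an observation $\mathbf y\in\mathbb R^m$ with few columns of a dictionary $\mathbf A\in\mathbb R^{m\times n}$. LASSO does so by giving every coefficient the same penalty weight. We consider the problem in which the weight depends on the rank of the coefficient:

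$$
\min_{\mathbf x\in\mathbb R^n}\ P(\mathbf x)\triangleq\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\, r(\mathbf x),
\qquad r(\mathbf x)\triangleq\sum_{k=1}^n\gamma_k|\mathbf x|_{[k]}. \tag{1.1}
$$

Here $|\mathbf x|_{[1]}\ge\dots\ge|\mathbf x|_{[n]}$ are the sorted magnitudes of the entries of $\mathbf x$, and

$$
\lambda>0,\qquad \gamma_1>0,\qquad \gamma_1\ge\dots\ge\gamma_n\ge0. \tag{1.2}
$$

Problem (1.1) is known as SLOPE [2] or ordered weighted $\ell_1$ regression [11].

A "safe screening" rule is an inexpensive test certifying that a coefficient vanishes at the optimum, so that its column can be discarded. Such rules originate with El Ghaoui *et al.* [4] and are well developed for group-separable penalties [9]. The SLOPE penalty is not separable. For this penalty, Larsson *et al.* [8] gave a heuristic rule and Bao *et al.* [1] a test based on a single threshold. Elvira and Herzet then obtained a family of $n!$ safe tests [5, Theorem 4.3]. This is the theorem we reprove.

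The proof in [5], which is the only one we know of the full statement, has two stages. The first establishes an ideal test at the dual optimum [5, Theorem 4.1]. It uses Fermat's rule, Fenchel conjugacy and formulas for the dual norm and the subdifferential of $r$ [5, Lemmas A.1–A.3]. It then perturbs a subgradient twice and analyzes signs and ties. The second stage bounds the ideal test over a sphere, using dual feasibility and a comparison of order statistics [5, Lemmas 4.2 and B.1]. One can shorten the first stage by quoting a cluster-by-cluster description of the subdifferential, such as [8, Theorem 1] or [3, Proposition 2.1]. That moves the work into the quoted result and leaves the second stage in place.

We replace both stages by one comparison of two values of $P$. It uses the rearrangement inequality and the classical fact, also used in [5], that the dual solution is the optimal residual. We include a proof of the latter.

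Perturbing a SLOPE minimizer is not a new technique. Kos and Bogdan [7] use it to relate the support to the gradient of the loss, and Nomura [10, Theorem 1] uses it to obtain optimality conditions for each cluster. The revised version of [1] compares a single correlation with the weight indexed by the size of the support, which is the case $p=q$ of our argument. Our contribution is to choose the perturbed coordinates according to the *computable bounds* on the correlations, regardless of the clusters. The final test then appears directly.

Sections 2 and 3 fix the notations and the background. Section 4 states the results, and Appendices A and B contain the proofs.

## 2. Notations

The $j$th entry of a vector $\mathbf x$ is $x_j$, its $k$th largest entry is $\mathbf x_{[k]}$, and $|\mathbf x|$ is taken entrywise. The $j$th column of $\mathbf A$ is $\mathbf a_j$. The subscript $\setminus\ell$ deletes the $\ell$th entry of a vector or the $\ell$th column of a matrix. We write $[\![a,b]\!]=\{a,\dots,b\}$, and empty sums are zero.

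A *ranking* of $\mathbf x$ is a permutation $\sigma$ of $[\![1,n]\!]$ such that $|x_j|=|\mathbf x|_{[\sigma(j)]}$ for all $j$. Ties may be broken arbitrarily.

## 3. Screening: main concepts

Screening tests are expressed in terms of the dual solution

$$
\mathbf u^\star=\arg\max_{\mathbf u\in\mathcal U}\ \tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf y-\mathbf u\|_2^2, \tag{3.1}
$$

where

$$
\mathcal U=\Big\{\mathbf u\in\mathbb R^m:\ \sum_{k=1}^q|\mathbf A^{\mathsf T}\mathbf u|_{[k]}\le\lambda\sum_{k=1}^q\gamma_k\ \text{ for all } q\in[\![1,n]\!]\Big\}.
$$

We need only one property of $\mathbf u^\star$, which is standard [2, Section 2.5].

**Lemma 3.1.** *Every minimizer $\mathbf x^\star$ of (1.1) satisfies $\mathbf y-\mathbf A\mathbf x^\star=\mathbf u^\star$.*

Appendix A.2 gives a direct proof.

In practice $\mathbf u^\star$ is unknown, and one works with a *safe sphere*, that is, a center $\mathbf c$ and a radius $R\ge0$ such that

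$$
\|\mathbf u^\star-\mathbf c\|_2\le R. \tag{3.2}
$$

Such a sphere can be built from a duality gap, for instance [9]. Its construction plays no role below.

## 4. Safe screening rules for SLOPE

We list the hypotheses in Section 4.1, state the theorem in Section 4.2, and identify the best test of the family in Section 4.3.

### 4.1. Working hypotheses

We assume (1.2) and, as in [5], that $\|\mathbf a_j\|_2=1$ for all $j$. Minimizers exist because $P$ is continuous and $P(\mathbf x)\ge\lambda\gamma_1\|\mathbf x\|_\infty$. We require neither uniqueness of the minimizer nor an upper bound on $\lambda$. Equal weights and zero weights are allowed.

### 4.2. Safe screening rules

**Theorem 4.1** (Elvira and Herzet [5, Theorem 4.3]). *Assume (3.2). Fix $\ell\in[\![1,n]\!]$, and choose $p_q\in[\![1,q]\!]$ for each $q\in[\![1,n]\!]$. If*

$$
\forall q\in[\![1,n]\!]:\quad
|\mathbf a_\ell^{\mathsf T}\mathbf c|+\sum_{k=p_q}^{q-1}|\mathbf A_{\setminus\ell}^{\mathsf T}\mathbf c|_{[k]}
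<\lambda\sum_{k=p_q}^{q}\gamma_k-(q-p_q+1)R, \tag{4.1}
$$

*then $x^\star_\ell=0$ for every minimizer $\mathbf x^\star$ of (1.1).*

The ideal test [5, Theorem 4.1] is the special case $\mathbf c=\mathbf u^\star$, $R=0$, $p_q=1$. It is therefore proved at the same time.

It is convenient to absorb the radius into the correlations. By (3.2) and the Cauchy–Schwarz inequality,

$$
|\mathbf a_j^{\mathsf T}\mathbf u^\star|\le h_j\triangleq|\mathbf a_j^{\mathsf T}\mathbf c|+R. \tag{4.2}
$$

The left-hand side of (4.1) has $q-p_q+1$ terms. With $p=p_q$, the $q$th inequality of the test is thus

$$
h_\ell+\sum_{k=p}^{q-1}(\mathbf h_{\setminus\ell})_{[k]}<\lambda\sum_{k=p}^q\gamma_k. \tag{4.3}
$$

The proof, given in Appendix B.1, reads the two sides of (4.3) as rates of change. Suppose that $\mathbf x^\star$ has $q$ nonzero entries, including the $\ell$th. Among the other $q-1$, freeze the $p-1$ with the largest $h_j$. Move all unfrozen nonzero entries towards zero at unit speed. The quadratic term initially grows at a rate no larger than the left-hand side of (4.3), while the penalty term falls at a rate no smaller than the right-hand side. So (4.3) contradicts optimality.

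The proof uses nothing about $\mathbf h$ except the inequality in (4.2). In the form (4.3), the tests therefore hold for any dictionary and any upper bounds $h_j\ge|\mathbf a_j^{\mathsf T}\mathbf u^\star|$.

### 4.3. Efficient implementation

Elvira and Herzet evaluate all their tests with two nested procedures. The cost is $\mathcal O(n\log n+LT)$, where $L$ is the number of screened indices and $T\le n$ depends on the instance [5, Section 4.3]. The outcome has a closed form, which we record although Theorem 4.1 does not depend on it.

Number the columns so that $h_1\ge\dots\ge h_n$. Let $\bar q$ be the largest maximizer of

$$
S_q\triangleq\sum_{k=1}^q(h_k-\lambda\gamma_k),\qquad q\in[\![0,n]\!].
$$

**Proposition 4.2.** *For each $\ell\in[\![1,n]\!]$, the following are equivalent:*

- *(i) test (4.1) holds for some choice of $\{p_q\}$;*
- *(ii) $\ell>\bar q$;*
- *(iii) test (4.1) holds for $p_q=\min(q,\bar q+1)$.*

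The proof is in Appendix B.2. Once $\mathbf A^{\mathsf T}\mathbf c$ is known, one sort and one cumulative sum thus evaluate all $n!$ tests for all indices, at cost $\mathcal O(n\log n)$.

The index $\bar q$ is the output of Algorithm 2 of Larsson *et al.* [8] on input $\mathbf h$ with weights $\lambda\gamma_k$. Those authors apply their algorithm to the exact gradient or to a heuristic estimate of it. Its link with the ideal test was noted in [5]. Proposition 4.2 extends that link to every safe sphere and to the whole family of tests.

## 5. Conclusions

The safe rules of [5] follow from one descent argument. In inequality (4.3), the index $q$ is a candidate size for the support, and $p-1$ counts the nonzero coefficients that stay fixed. The test must cover every $q$ because the size of the support is unknown. One $p$ suffices for each $q$ because one descent direction rules out optimality. A best choice of these parameters, common to all variables, can be read from a cumulative sum.

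## Appendix A. Miscellaneous results

### A.1. The rearrangement inequality

For $\mathbf f,\mathbf g\in\mathbb R^n$, one has $\sum_jf_jg_j\le\sum_k\mathbf f_{[k]}\mathbf g_{[k]}$ [6, Theorem 368]. Hence, for every permutation $\sigma$,

$$
r(\mathbf x)\ge\sum_{j=1}^n\gamma_{\sigma(j)}|x_j|,\qquad\text{with equality if $\sigma$ is a ranking of $\mathbf x$.} \tag{A.1}
$$

In particular, $r$ is a maximum of seminorms and satisfies the triangle inequality.

### A.2. Proof of Lemma 3.1

Let $\mathbf v=\mathbf y-\mathbf A\mathbf x^\star$. For $\mathbf d\in\mathbb R^n$ and $0<t<1$,

$$
0\le P(\mathbf x^\star+t\mathbf d)-P(\mathbf x^\star)
=-t\,\mathbf v^{\mathsf T}\mathbf A\mathbf d+\tfrac{t^2}{2}\|\mathbf A\mathbf d\|_2^2+\lambda\big[r(\mathbf x^\star+t\mathbf d)-r(\mathbf x^\star)\big].
$$

The bracket is at most $t\,r(\mathbf d)$, and it equals $-t\,r(\mathbf x^\star)$ when $\mathbf d=-\mathbf x^\star$. Dividing by $t$ and letting $t\to0$ gives

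$$
\mathbf v^{\mathsf T}\mathbf A\mathbf d\le\lambda r(\mathbf d)\ \text{ for all }\mathbf d,
\qquad \lambda r(\mathbf x^\star)\le\mathbf v^{\mathsf T}\mathbf A\mathbf x^\star.
$$

In the first inequality, take $d_j=\pm1$ on the $q$ largest entries of $|\mathbf A^{\mathsf T}\mathbf v|$, with $d_j\mathbf a_j^{\mathsf T}\mathbf v\ge0$, and $d_j=0$ elsewhere. Doing so for each $q$ shows that $\mathbf v\in\mathcal U$.

Now let $\mathbf u\in\mathcal U$. Put $\delta_q=|\mathbf x^\star|_{[q]}-|\mathbf x^\star|_{[q+1]}\ge0$, with $|\mathbf x^\star|_{[n+1]}=0$. By rearrangement and summation by parts,

$$
\mathbf u^{\mathsf T}\mathbf A\mathbf x^\star
\le\sum_{q=1}^n\delta_q\sum_{k=1}^q|\mathbf A^{\mathsf T}\mathbf u|_{[k]}
\le\lambda\sum_{q=1}^n\delta_q\sum_{k=1}^q\gamma_k
=\lambda r(\mathbf x^\star)\le\mathbf v^{\mathsf T}\mathbf A\mathbf x^\star.
$$

Since $\mathbf A\mathbf x^\star=\mathbf y-\mathbf v$, this says that $(\mathbf v-\mathbf u)^{\mathsf T}(\mathbf y-\mathbf v)\ge0$. Therefore $\|\mathbf y-\mathbf u\|_2^2\ge\|\mathbf y-\mathbf v\|_2^2+\|\mathbf v-\mathbf u\|_2^2$, and $\mathbf v$ is the unique solution of (3.1). ∎

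## Appendix B. Proofs related to screening tests

### B.1. Proof of Theorem 4.1

Let $\mathbf x^\star$ be a minimizer with $x^\star_\ell\ne0$. Let $q$ be the size of its support and let $p=p_q$. We show that (4.3) fails.

List the support as $j_1,\dots,j_q$, with $j_q=\ell$ and $h_{j_1}\ge\dots\ge h_{j_{q-1}}$. Set $\mathcal K=\{j_p,\dots,j_q\}$. Let $d_j=\operatorname{sign}(x_j^\star)$ for $j\in\mathcal K$ and $d_j=0$ otherwise. For $0<t<\min_{j\in\mathcal K}|x^\star_j|$, put $\mathbf z=\mathbf x^\star-t\mathbf d$.

The vector $\mathbf z$ has the same support as $\mathbf x^\star$. A ranking $\sigma$ of $\mathbf z$ therefore maps $\mathcal K$ to $q-p+1$ distinct elements of $[\![1,q]\!]$. By (A.1) and the monotonicity of the weights,

$$
r(\mathbf x^\star)\ \ge\ \sum_{j=1}^n\gamma_{\sigma(j)}|x_j^\star|
\ =\ r(\mathbf z)+t\sum_{j\in\mathcal K}\gamma_{\sigma(j)}
\ \ge\ r(\mathbf z)+t\sum_{k=p}^q\gamma_k.
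$$

By Lemma 3.1, $\mathbf y-\mathbf A\mathbf z=\mathbf u^\star+t\mathbf A\mathbf d$. Expanding the square and using (4.2), we get

$$
0\ \le\ P(\mathbf z)-P(\mathbf x^\star)\ \le\ t\sum_{j\in\mathcal K}h_j+\tfrac{t^2}{2}\|\mathbf A\mathbf d\|_2^2-t\lambda\sum_{k=p}^q\gamma_k.
$$

Dividing by $t$ and letting $t\to0$ yields

$$
\lambda\sum_{k=p}^q\gamma_k\ \le\ h_\ell+\sum_{k=p}^{q-1}h_{j_k}\ \le\ h_\ell+\sum_{k=p}^{q-1}(\mathbf h_{\setminus\ell})_{[k]}.
$$

The last step holds because $h_{j_k}$ is the $k$th largest entry of a subvector of $\mathbf h_{\setminus\ell}$. This is the negation of (4.3). ∎

### B.2. Proof of Proposition 4.2

Let $H_{q,p}$ denote the left-hand side of (4.3). Since $\mathbf h$ is sorted, $H_{q,p}=h_p+\dots+h_q$ when $p\le\ell\le q$. When $\ell<p$, the term $h_p$ of this sum is replaced by $h_\ell\ge h_p$. When $\ell>q$, the term $h_q$ is replaced by $h_\ell\le h_q$. Hence

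$$
H_{q,p}-\lambda\sum_{k=p}^q\gamma_k\quad
\begin{cases}\ \ge S_q-S_{p-1}&\text{if }\ell\le q,\\[2pt] \ \le S_q-S_{p-1}&\text{if }\ell\ge p.\end{cases} \tag{B.1}
$$

*(i) ⇒ (ii).* Suppose that $\ell\le\bar q$ and take $q=\bar q$. Then $S_q-S_{p-1}\ge0$ for every $p\in[\![1,q]\!]$. By (B.1), no $p$ satisfies (4.3).

*(ii) ⇒ (iii).* If $q>\bar q$, then $p_q=\bar q+1\le\ell$ and $S_q-S_{\bar q}<0$, so (B.1) gives (4.3). If $q\le\bar q$, then $p_q=q$ and (4.3) reads $h_\ell<\lambda\gamma_q$. This holds because $S_{\bar q+1}<S_{\bar q}$ gives

$$
h_\ell\le h_{\bar q+1}<\lambda\gamma_{\bar q+1}\le\lambda\gamma_q.
$$

*(iii) ⇒ (i)* is immediate. ∎
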